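# Near-Optimal Policies for Stochastic Scheduling on Related and Replicated Unrelated Machines

Claude

*Autonomous unpublished manuscript*

For jobs with independent random processing times on heterogeneous machines, the known guarantees for the expected total weighted completion time grow linearly with a bound $\Delta$ on the squared coefficients of variation. We show that, in a broad class of machine environments, variability need only affect the running time. For every $\varepsilon>0$ we compute a randomized nonpreemptive policy whose expected cost is within a factor $1+\varepsilon$ of the best adaptive policy, also with release dates. The machines may consist of a bounded number of families of uniformly related machines, together with arbitrarily many unrelated machine types that each have a sufficiently large constant number of copies. The distributions, scaled to mean one, must satisfy a fixed uniform integrability bound. This holds for bounded $\Delta$ and also permits infinite variance. The running time is a polynomial of fixed degree times a factor depending on $\varepsilon$, the integrability bound, and the number of families. The main tool is a time-indexed linear program whose time axis branches.

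*Keywords:* stochastic scheduling; approximation scheme; adaptive policy; time-indexed linear program

## 1. Introduction

The approximability of total weighted completion time in deterministic scheduling depends on how much the machines differ. Polynomial time approximation schemes exist for identical machines (Skutella and Woeginger [21], Afrati et al. [1]), for a fixed number of unrelated machines [1], and for uniformly related machines (Chekuri and Khanna [5], Epstein and Levin [6]). For arbitrary unrelated machines there is none unless P = NP (Hoogeveen et al. [9]). We ask whether the positive results survive when processing times are random.

**Stochastic scheduling.** Job $j$ has weight $w_j$. On machine $i$ it has a release date $r_{ij}$ and a random processing time $P_{ij}$ with mean $p_{ij}$. Processing times of different jobs are independent. Their distributions are known, but a realization is learned only by running the job, without preemption. We seek a nonanticipatory policy minimizing $\mathbb E[\sum_j w_jC_j]$, where $C_j$ is the completion time of $j$. The benchmark OPT is the infimum over all such policies, including those that react to every observation and idle deliberately.

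**Related work.** Möhring et al. [17] gave the first constant guarantees for identical machines, assuming $\operatorname{Var}[P_{ij}]\le\Delta p_{ij}^2$ for a constant $\Delta$. Without release dates, these were improved by Jäger and Skutella [13], and recently to $O(\sqrt\Delta)$ for large $\Delta$ by von Aspern et al. [3]. For unit weights on identical machines, Im et al. [11] obtain a guarantee that depends on the numbers of jobs and machines instead of $\Delta$. If the jobs are moreover of Bernoulli type, there is an approximation scheme for a constant number of sizes (Antoniadis et al. [2]) and a quasi-polynomial one in general (Hwang [10]). Computing OPT exactly is #P-hard (Moseley et al. [18]).

Our starting point is the work of Skutella, Sviridenko, and Uetz [20] on unrelated machines. They introduce a time-indexed LP relaxation and round it to a policy with guarantee $3/2+\Delta/2+\varepsilon$, or $2+\Delta+\varepsilon$ with release dates. They also identify two barriers. Their LP can have a gap of about $\Delta/2$ on a single machine, and policies that assign jobs to machines in advance can lose the same factor. Later work on unrelated machines treats online arrivals (Gupta et al. [8], Jäger [12]). We know of no earlier approximation scheme for this objective with stochastic jobs on nonidentical machines.

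**Table 1.** Guarantees in polynomial time for fixed $\Delta$ and $\varepsilon$, with weights and release dates. The constant $\mu$ depends only on $\Delta$ and $\varepsilon$.

| Machine environment | From [20] | This paper |
|---|---|---|
| Uniformly related, arbitrary speeds | $2+\Delta+\varepsilon$ | $1+\varepsilon$ |
| Unrelated, bounded number of machines or of types | $2+\Delta+\varepsilon$ | $1+\varepsilon$ |
| Unrelated, any number of types with at least $\mu$ machines each | $2+\Delta+\varepsilon$ | $1+\varepsilon$ |

**Our contribution.** In place of a variance bound, we fix a computable function $K$ with positive integer values and assume

$$\mathbb E\big[P_{ij}\,\mathbf 1\{P_{ij}>K(\lambda)\,p_{ij}\}\big]\le\lambda\,p_{ij}\qquad\text{for all } i,j\text{ and }\lambda\in(0,1].\tag{1}$$

Under the usual assumption one can take $K(\lambda)=\lceil(1+\Delta)/\lambda\rceil$. More generally, a bound $\mathbb E[P_{ij}^{1+a}]\le c\,p_{ij}^{1+a}$ with $a>0$ gives $K(\lambda)=\lceil(c/\lambda)^{1/a}\rceil$. Thus (1) admits Pareto distributions of any fixed index above one, for which $\Delta$ may be infinite.

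A *pool* is a set of identical machines. A *family* is a set of uniformly related machines: they have speeds $s_i$, and within the family $r_{ij}=r_j$ and $P_{ij}$ is distributed as $P_j/s_i$. No relation is assumed between the data of a job on different pools or families.

**Theorem 1.** *For every $K$ and $\varepsilon>0$ there is a constant $\mu$ with the following property. Suppose that an instance satisfies (1), and that its machines are given as a disjoint union of at most $\kappa$ families and any number of pools of size at least $\mu$. Then a randomized nonanticipatory policy of expected cost at most $(1+\varepsilon)\,\mathrm{OPT}$ can be computed in time $f(K,\varepsilon,\kappa)$ times a fixed polynomial in the input size.*

Any set of identical machines, even one machine, is a family. Hence Theorem 1 yields all rows of Table 1, and their combinations.

Most of the proof concerns a problem with finite horizon and additive error, defined in §2. In §3 we index the LP of [20] by the nodes of a small decision tree, which records what happens to a few heavy jobs on the machines outside the pools. The difficulty is that, among very many pools, an optimal policy can always find some that have been unusually lucky. We show that the value it extracts from such luck is small, however many pools there are. In §4 we turn LP solutions into policies, and in §5 we add speeds.

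In §6 we remove the horizon, by a reduction that works for arbitrary unrelated machines. Adaptive policies cannot simply be concatenated, since one delayed machine withholds information from all the others, and waiting for every machine is too expensive. We let the policy proceed with invented observations for the delayed machines and bound the resulting damage. Section 7 discusses execution and limits.

**Relation to earlier techniques.** Geometric time scales and shifting are familiar from deterministic schemes [1, 21]. Small decision trees combined with aggregated small items were used for stochastic knapsack and related problems by Bhalgat et al. [4], Li and Yuan [15], and Fu et al. [7]. Simulating a policy with sampled outcomes is standard; see, e.g., [10]. Lemma 4 adapts the completion time inequalities of [17] to an adaptively chosen set of jobs. The rule we use on delayed machines is a delayed Smith rule, in the spirit of Megow et al. [16].

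## 2. Notation and preliminaries

Weights and means are positive. A pair $(i,j)$ may be forbidden, provided that every job has an allowed machine. A job runs only once, so we may treat all $P_{ij}$ as mutually independent. Distributions are given explicitly with finite support, or by an oracle for $p_{ij}$, $\Pr[P_{ij}>x]$, $\mathbb E[\min\{P_{ij},x\}]$, and samples. As in [20], oracle answers are treated as exact. We drop the machine index when it is clear.

**Scheduling policies.** List the starts of a run in the order in which they are made. The job, machine, and time of each start are determined by the random bits of the policy and the processing times of earlier jobs. Suppose that at each start we use this information to fix a nonnegative function of the new processing time. Let $Y$ be its value and $y$ its conditional mean. The partial sums of $y-Y$ form a martingale, so

$$\mathbb E\sum Y=\mathbb E\sum y,\qquad \mathbb E\Big[\Big(\sum(y-Y)\Big)^2\Big]\le\mathbb E\sum Y^2.\tag{2}$$

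If $j$ starts on machine $i$ at time $S_j$, its *nominal completion time* is $D_j:=S_j+p_{ij}$. By (2), $\mathbb E[C_j]=\mathbb E[D_j]$.

A policy can *simulate* another policy $\Pi$. When $\Pi$ starts a job, it may leave that job unprocessed and report an independent sample to $\Pi$. This does not change the distribution of the run of $\Pi$, and the true processing time remains independent of that run.

Throughout, $\Gamma:=K(1/4)$ and $\hat P:=\min\{P,\Gamma p\}$.

**Lemma 1.** *The following hold under (1).*

*(a) $\mathbb E[\hat P]\ge 3p/4$ and $\Pr[P>p/2]\ge 1/(4\Gamma)$.*

*(b) $\mathbb E[P\,\mathbf 1\{P>H\}]\le\lambda p+K(\lambda)p^2/H$ for all $H>0$ and $\lambda\in(0,1]$.*

*(c) Fix a policy, a machine, and $t>0$. The jobs of mean at most $t$ that start on this machine by time $t$ have expected total mean, and expected total processing time, at most $3\Gamma t$.*

*Proof.* The quantity $\mathbb E[P\,\mathbf 1\{P\le\Gamma p\}]$ is at least $3p/4$. It is at most $\mathbb E[\hat P]$, and also at most $p/2+\Gamma p\Pr[P>p/2]$. This gives (a). In (b), the first term suffices if $H\ge K(\lambda)p$, and otherwise the second term exceeds $p$. In (c), all jobs but the last finish by time $t$, so $\sum\hat P_j\le t+\Gamma t$. Now apply (a) and (2). □

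**The finite-horizon problem.** Let $g:[0,\infty]\to[0,1]$ be nonincreasing, 1-Lipschitz, efficiently computable, and zero on $[1,\infty]$. Scale the weights to sum to one. A policy may now leave jobs unstarted, in which case $D_j=\infty$. Its *gain* is $\sum_jw_j\mathbb E[g(D_j)]$, and $G^*$ is the supremum of the gain.

Call a policy *short* if it starts a job only when $D_j\le1$. By simulation, every policy can be made short without changing its gain.

Let $\eta\le1/10$ be the reciprocal of an integer, and put $\mu:=\eta^{-6}$.

**Theorem 2.** *Assume (1). Suppose that the machines consist of at most $\rho$ arbitrary machines, called singles, and any number of pools of size at least $\mu$. A short policy of gain at least $G^*-30\eta$ can be computed in time $f(K,\eta,\rho)$ times a fixed polynomial.*

We prove this in the next two sections. There, $i$ denotes either a single or a pool, and $m_i$ is the size of pool $i$.

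## 3. Time-indexed LP on a decision tree

**Parameters.** Assume $\rho\ge1$, and put $\theta:=\eta^2$ and $\delta:=\eta^2/\rho$. For a multiple $B$ of $1/\eta$, define

$$\gamma:=\frac{\eta}{3B},\qquad N:=\frac2\gamma,\qquad \beta:=\frac{\delta^2\gamma^2\eta}{4\rho K(\delta)},\qquad B':=\frac{3\Gamma\rho}{\beta\eta}.$$

Then $B'>B$ is again a multiple of $1/\eta$, and $\theta$ is a multiple of $\gamma$. Iterating $B\mapsto B'$ from $B=1/\eta$ produces disjoint intervals $[1/B',1/B)$. Among the first $1/\eta$ of them, choose one such that the jobs with weights in that interval have total weight at most $\eta$. This fixes the parameters.

A job is *heavy* if $w_j\ge1/B$, so there are at most $B$ heavy jobs. A job that is not heavy is *small* on single $i$ if $p_{ij}\le\beta$.

**Skeletons.** A skeleton is a deterministic rule for starting heavy jobs on singles in steps $d=1,\dots,N$. A job with processing time $P$ has *rounded length* $\ell=\max\{1,\lceil P/\gamma\rceil\}$. If it is started in step $d$, it *occupies* its machine in steps $d,\dots,d+\ell-1$. At the beginning of step $d$, the skeleton observes which singles are still occupied. It may then start one heavy job $j$, not started before, on an unoccupied single $i$ with $r_{ij}\le d\gamma$.

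The observation sequences of positive probability form a rooted tree with at most $2^{\rho N}$ nodes. Hence there are at most $(B\rho+1)^{2^{\rho N}}$ skeletons.

For a node $v$ belonging to step $d$, put $t_v:=d\gamma$ and let $\pi_v$ be the probability of reaching $v$. Set $z_{ijv}=1$ if the skeleton starts $j$ on $i$ at $v$, and $z_{ijv}=0$ otherwise. A single is *open* at $v$ if no job occupies it in that step, including a job started at $v$. A *path* always runs from the root to a leaf.

**The linear program.** Fix a skeleton. For an allowed pair $(i,j)$ and a node $v$ with $r_{ij}\le t_v$, there is a variable $x_{ijv}\ge0$ in two cases:

- $i$ is a single that is open at $v$, and $j$ is small on $i$;
- $i$ is a pool, and $t_v$ is a multiple of $\theta$.

The variable stands for the probability of starting $j$ on $i$ at $v$, given that $v$ is reached.

The *windows* are the intervals $I=[q\theta-\theta-\eta,\,q\theta]$ for $q=1,\dots,3/\theta$. Writing $|\cdot|$ for length, let

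$$a_{ij}(t,I):=\mathbb E\,\big|[t,t+P_{ij}]\cap I\big|.$$

This is a difference of two truncated means, so it is available from the input. The LP maximizes

$$\sum_v\pi_v\sum_{i,j}w_j\,g(t_v+p_{ij})\,(x_{ijv}+z_{ijv})$$

subject to

$$\sum_{v\in R}\sum_i(x_{ijv}+z_{ijv})\le1\qquad\text{for all jobs }j\text{ and paths }R,\tag{3}$$

$$\sum_jp_{ij}\,x_{ijv}\le(1+3\delta)\gamma\qquad\text{for all singles }i\text{ and nodes }v,\tag{4}$$

$$\sum_{v\in R}\sum_ja_{ij}(t_v,I)\,x_{ijv}\le(1+4\eta)\,\eta\,m_i\qquad\text{for all pools }i,\text{ windows }I,\text{ paths }R.\tag{5}$$

Constraint (5) is the capacity constraint of [20], integrated over a window and imposed on each path separately.

**Lemma 2.** *For some skeleton, the LP has value at least $G^*-9\eta$.*

*Proof.* Let $\Pi$ be a short policy of gain at least $G^*-\eta$.

*Cutting a run into steps.* Step 1 is *regular* and begins when the clock of $\Pi$ shows 0. A regular step that begins at clock time $c$ follows the run through time $c+\gamma$, but is cut off as soon as $\Pi$ is about to start a heavy job on a single. In that case the next step consists of this one start and takes no time. All other steps are regular.

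At most $2B$ steps advance the clock by less than $\gamma$, and $(2B+1)\gamma\le\eta$. Therefore

$$\text{throughout step }d,\text{ the clock lies in }[d\gamma-\eta,\ d\gamma].\tag{6}$$

In particular, all starts occur within the first $N$ steps.

*Obtaining a skeleton.* Draw a *seed* $\omega$ with the following independent components:

- the random bits of $\Pi$;
- for each heavy job, each single, and each possible rounded length $\ell$, a sample of the processing time conditioned on rounded length $\ell$;
- an ordinary sample for every other pair of a job and a machine.

Run $\Pi$ on these samples. For a heavy job on a single, use the sample indexed by its true rounded length. Over the seed and the rounded lengths, this run has the same distribution as a true run of $\Pi$.

Now fix $\omega$. Suppose that a heavy job started in step $d_0$ still occupies its machine in step $d>d_0$. Then its sample exceeds $(d-d_0)\gamma$. Step $d_0$ takes no time, so the job cannot finish before the end of step $d$, and its exact length is not yet needed. If the job no longer occupies its machine, its rounded length, and hence its sample, is known.

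By induction, steps $1,\dots,d$ are thus determined by what a skeleton observes up to the beginning of step $d$. The same argument shows that whenever $\Pi$ starts a job on a single in step $d$, no earlier job occupies that single in step $d$. So the heavy starts on singles form a skeleton, which respects release dates by (6). We construct an LP solution for it. All probabilities below refer to both the seed and the rounded lengths.

*Jobs on singles.* We give up the jobs on singles that are neither heavy nor small. Those of weight at least $1/B'$ have total weight at most $\eta$. By Lemma 1(c), the expected number of the others is at most $3\Gamma\rho/\beta=\eta B'$. The expected weight lost is therefore at most $2\eta$.

Consider the small jobs that $\Pi$ starts on single $i$ in the step of node $v$. If there are any, $i$ is open at $v$. Set $x_{ijv}=1$ for these jobs, unless their total mean exceeds $(1+3\delta)\gamma$. In that case we speak of an *overflow* and give them up. Thus (4) holds.

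To bound the probability of an overflow, fix a single and a step. Take its small jobs in order of starting, as long as their total mean stays at most $(1+3\delta)\gamma\le2\gamma$. For these jobs let $Y=\min\{P,K(\delta)p\}$, so that $Y\le K(\delta)\beta$ and $y\ge(1-\delta)p$. If there is an overflow, all of them finish within the step. Hence $\sum Y\le\gamma$, whereas

$$\sum y\ge(1-\delta)\big((1+3\delta)\gamma-\beta\big)\ge(1+\delta)\gamma .$$

By (2) and Chebyshev's inequality, this has probability at most $2K(\delta)\beta/(\delta^2\gamma)=\eta/(N\rho)$. So all overflows together cost expected weight at most $\eta$.

*Jobs on pools.* A union bound is not available here, because the number of pools is unrestricted. For a pool $i$ and $q=0,\dots,1/\theta$, let *batch* $(i,q)$ consist of the jobs that $\Pi$ starts on $i$ at a time in $((q-1)\theta,q\theta]$. We place this batch at the node $v$ of the current path with $t_v=q\theta+2\eta$. By (6), the batch is determined by $\omega$ and $v$.

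Fix a window $I$. For a job $j$ of the batch, with sample $P_j$, put

$$Y_j:=\big|[t_v,t_v+P_j]\cap I\big|,\qquad y_j:=a_{ij}(t_v,I),\qquad\sigma:=\eta^4m_i .$$

Pack the batch fractionally into a knapsack of capacity $Z:=\sigma+\sum_jY_j$, using sizes $y_j$ and proceeding in order of nonincreasing $w_j/y_j$. Jobs of size zero are packed completely. Let $x_{ijv}$ be the smallest packed fraction of $j$ over all windows. This depends only on $\omega$ and $v$, as required.

To verify (5), note that $t_v-S_j\in[2\eta,2\eta+\theta)$ for every pool job. Hence $Y_j$ is at most the time that $\Pi$ spends on $j$ within a certain interval of length $\eta+2\theta$, which depends only on $I$. Along a path, the $Y_j$ of all batches of pool $i$ therefore sum to at most $(\eta+2\theta)m_i$. There are at most $2/\theta$ batches, so the left side of (5) is at most

$$(\eta+2\theta)m_i+2\sigma/\theta=(1+4\eta)\eta\,m_i .$$

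Next we bound the weight left unpacked, for one batch and one window. For $u>0$, let $A_u$ be the set of jobs in the batch with $y_j>0$ and $w_j/y_j\ge u$. Put $M_u:=\sum_{j\in A_u}(y_j-Y_j)$. The unpacked weight equals

$$\int_0^\infty\Big(\sum_{j\in A_u}y_j-Z\Big)^+du\ \le\ \int_0^\infty(M_u-\sigma)^+\,du\ \le\ \int_0^\infty\frac{M_u^2}{4\sigma}\,du .$$

Membership in $A_u$ is decided when a job starts, and $Y_j\le|I|\le2\eta$. So (2) gives $\mathbb E[M_u^2]\le2\eta\,\mathbb E\sum_{j\in A_u}y_j$. Integrating over $u$, the expected unpacked weight is at most $\eta/(2\sigma)$ times the expected weight of the batch. Over all $3/\theta$ windows, the factor becomes $3/(2\eta^5m_i)\le2\eta$. The batches of a run are disjoint, so the expected weight lost in all pools together is at most $2\eta$.

*The objective value.* Constraint (3) holds because $\Pi$ starts each job at most once. Every retained job is placed at a node with $S_j\le t_v\le S_j+3\eta$, which costs at most $3\eta$ in gain. The losses add up to at most $8\eta$. The objective value, averaged over $\omega$, is thus at least $G^*-9\eta$, and some seed attains this bound. □

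## 4. From an LP solution to a policy

Given a skeleton and a feasible solution $x$, we use the following policy.

**FollowTree$(x)$**

1. *Selection.* Each job $j$ draws $U_j$ uniformly from $[0,1]$. As nodes are reached, it adds up its values $x_{ijv}$, and it *selects* the first pair $(i,v)$ at which the sum exceeds $U_j$.
2. *Singles.* Step 1 begins at time $\gamma$. In the step of node $v$, start the job prescribed by the skeleton, if there is one. Each open single $i$ processes the jobs that selected $(i,v)$ back to back. The step ends once these small jobs are complete and at least $\gamma$ time units have passed.
3. *Pools.* A job that selects a pool $i$ at node $v$ is discarded with probability $6\eta$. Otherwise it draws $V_j$ uniformly from $[0,\eta]$. It starts at time $t_v+\eta+V_j$ if $v$ has been reached by then and some machine of the pool is idle. If not, it is discarded.

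Every step lasts at least $\gamma$. So at the beginning of a step the policy knows which singles the skeleton regards as occupied, and all other singles are really idle. A job placed at $v$ never starts before $t_v$. By (3), no job starts twice. The policy is therefore feasible and nonanticipatory.

**Lemma 3.** *The gain of FollowTree$(x)$ is at least the objective value of $x$ minus $21\eta$.*

*Proof.* Condition on the path $R$ that is followed. This event involves only the jobs that the skeleton starts on $R$. All other jobs keep their independent processing times, and they select pairs $(i,v)$ with $v\in R$ independently, with probabilities $x_{ijv}$.

Let $Z$ be the total processing time of the jobs that select a given single at a given node. Let $Z'$ be the same sum with each processing time truncated at $K(\delta)$ times its mean. By (1) and (4),

$$\mathbb E[Z-Z']\le2\delta\gamma,\qquad\mathbb E[Z']\le(1+3\delta)\gamma,\qquad\operatorname{Var}[Z']\le2K(\delta)\beta\gamma\le\delta^2\gamma^2 .$$

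Hence $\mathbb E[(Z-\gamma)^+]\le6\delta\gamma$. Call the total amount by which the steps exceed length $\gamma$ the *pause*. Its expectation is at most $6\delta\gamma N\rho=12\eta^2$, so it exceeds $\eta$ with probability at most $12\eta$.

Now condition also on job $j$ selecting pool $i$ at $v$, and on $t:=t_v+V_j$. Say that $k\ne j$ *interferes* if it selects pool $i$ at some node $v'$, survives the initial discarding, and satisfies $t-V_k\in[t_{v'},t_{v'}+P_{ik}]$. Every job running in the pool at time $t+\eta$ interferes, and these events are independent for different $k$.

Some window $I$ contains $[t-\eta,t]$. By (5), the expected number of interfering jobs is at most

$$\frac{1-6\eta}{\eta}\sum_{v'\in R}\sum_ka_{ik}(t_{v'},I)\,x_{ikv'}\le(1-6\eta)(1+4\eta)m_i\le(1-2\eta)m_i .$$

The variance is at most $m_i$. By Chebyshev's inequality, $j$ finds the pool full with probability at most $1/(4\eta^2m_i)\le\eta$.

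Long pauses, initial discarding, and full pools thus cost expected weight at most $12\eta+6\eta+\eta$. Every other job placed at a node $v$ starts by time $t_v+2\eta$, which costs at most $2\eta$ in gain. Averaging over $R$ proves the lemma. □

*Proof of Theorem 2.* Solve the LP for every skeleton, apply FollowTree to the best solution, and make the resulting policy short. Lemmas 2 and 3 give the bound on the gain. The number of skeletons, their size, and the number of windows are bounded in terms of $K$, $\eta$, and $\rho$. □

## 5. Adding machine speeds

A family can have arbitrarily many different speeds. Its slow machines cannot simply be ignored, since they may serve urgent short jobs while the fast machines are busy. We show that one machine of intermediate speed can do their work.

**Theorem 3.** *Assume (1), and let $\varepsilon\in(0,1]$. Suppose that the machines consist of any number of pools of size at least $\mu$ and at most $\kappa$ families whose speeds are powers of $1+\varepsilon$. A short policy of gain at least $G^*-32\eta$ can be computed in time $f(K,\varepsilon,\eta,\kappa)$ times a fixed polynomial.*

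*Proof.* Assume $\kappa\ge1$. Whenever at least $\mu$ machines of a family have the same speed, remove them from the family and make them a pool. Number the remaining machines of each family by nonincreasing speed, so that $s_{i+\mu}\le s_i/(1+\varepsilon)$. By summing a geometric series, we find an integer $b$, depending only on the parameters, such that

$$\sum_{i'\ge i+b}s_{i'}\le\frac{\eta}{3\Gamma\kappa}\,s_i\qquad\text{for all }i.\tag{7}$$

We claim that keeping only the first $b/\eta$ machines of each family lowers $G^*$ by at most $2\eta$. Theorem 2 with $\rho=\kappa b/\eta$ then completes the proof.

Let $\Pi$ be a short policy, and consider a family that loses machines. Divide its retained machines into $1/\eta$ blocks of $b$ consecutive machines. Some block receives at most an $\eta$ fraction of the expected weight that $\Pi$ starts on the family. Let $i^*$ be the first machine of that block.

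Simulate $\Pi$, using samples for the jobs on the chosen blocks and on the deleted machines. Give up the jobs on the chosen blocks, at a total expected loss of at most $\eta$. Whenever $\Pi$ starts a job on a deleted machine, append it to a first-in-first-out queue on the machine $i^*$ of the same family.

The mean of such a job does not increase. Its start is delayed by at most the total processing time $Z$ of the jobs sent to $i^*$. By Lemma 1(c) and (7), $\mathbb E[Z]\le\eta/\kappa$. The weights sum to one and $g$ is 1-Lipschitz, so the delays in all families cost at most $\eta$. □

## 6. Removing the horizon

We return to the original objective and the original weights. The four lemmas of this section hold for arbitrary unrelated machines under (1).

For a policy that starts all jobs, let $J_i$ be the random set of jobs on machine $i$. Let $\preceq$ order the jobs by nonincreasing $w_j/p_{ij}$, with ties broken by index.

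**Lemma 4.** *For every such policy and every machine $i$,*

$$\mathbb E\sum_{j\in J_i}w_j\sum_{k\in J_i,\ k\preceq j}p_k\ \le\ 34\Gamma\;\mathbb E\sum_{j\in J_i}w_jD_j .$$

*Proof.* For $u>0$, list the jobs $j\in J_i$ with $w_j/p_j\ge u$ in order of starting. Let $Q_u$ be their total mean. Let $M$ be the largest absolute value of a partial sum of $\mathbb E[\hat P_k]-\hat P_k$ along this list.

The jobs listed before $j$ finish by time $S_j$. By Lemma 1(a), their total mean is at most $\frac43(S_j+M)$. With all sums taken over the list,

$$Q_u^2\le2\sum_jp_j\cdot\tfrac43(D_j+M)\le\tfrac83\sum_jp_jD_j+\tfrac12Q_u^2+\tfrac{32}9M^2 .$$

Doob's $L^2$ maximal inequality and (2) give

$$\mathbb E[M^2]\le4\Gamma\,\mathbb E\sum_jp_j^2\le4\Gamma\,\mathbb E\sum_jp_jD_j .$$

Consequently $\mathbb E[Q_u^2]\le34\Gamma\,\mathbb E\sum_jp_jD_j$. Integrating the right side over $u$ gives the right side of the lemma. On the left,

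$$\int_0^\infty Q_u^2\,du=\sum_{j,k\in J_i}p_jp_k\min\Big\{\frac{w_j}{p_j},\frac{w_k}{p_k}\Big\}\ge\sum_{j\in J_i}w_j\sum_{k\in J_i,\ k\preceq j}p_k .\qquad\square$$

Given $J_i$ and the values $D_j$, the *delayed Smith rule* makes job $j$ available at time $D_j$. Whenever the machine is idle, it starts the first available job in the order $\preceq$.

**Lemma 5.** *In polynomial time one can find a schedule for the deterministic instance with processing times $p_{ij}$ whose completion times $\tau_j$ satisfy $\sum_jw_j\tau_j\le72\Gamma\cdot\mathrm{OPT}$.*

*Proof.* Take a run of any policy, and apply the delayed Smith rule to each $J_i$ with processing times $p_{ij}$. This respects release dates. A job $k$ in process at time $D_j$ has $p_k\le D_k\le D_j$. So $j$ finishes by time $2D_j+\sum_{k\in J_i,\,k\preceq j}p_k$.

By Lemma 4, the deterministic optimum is at most $36\Gamma\cdot\mathrm{OPT}$. Now apply Skutella's polynomial time 2-approximation algorithm for $R\,|\,r_{ij}\,|\sum w_jC_j$ [19]. □

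We call this the *reference schedule*. The next lemma lets a policy begin before all machines are ready.

**Lemma 6.** *Let $\Pi$ be a policy for a set of jobs of total weight $W$. Suppose that machine $i$ becomes usable only at a random time $F_i$, which is observed when it occurs. Suppose also that $\mathbb E[F_i]\le a$ for all $i$, and that the vector $F$ is independent of these jobs. For $\lambda\in(0,1]$, one can turn $\Pi$ into a policy that respects the $F_i$ and has expected cost at most*

$$(1+38\Gamma\lambda)\operatorname{cost}(\Pi)+2aW/\lambda .$$

*Proof.* Wait until time $T:=a/\lambda$, and call machine $i$ *late* if $F_i>T$. This has probability at most $\lambda$. Simulate $\Pi$ with its clock shifted by $T$. On machines that are not late, follow $\Pi$. For jobs on late machines, report samples to $\Pi$. From time $F_i$ on, a late machine actually processes its jobs by the delayed Smith rule, with job $j$ available at time $T+D_j$. Here $D_j$ refers to the simulated run.

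Whatever $F$ is, the simulated run has the distribution of a run of $\Pi$, so it is independent of $F$. The jobs on machines that are not late contribute at most $TW+\operatorname{cost}(\Pi)$.

Condition on $F$ and the simulated run, and let $j$ be on a late machine $i$. From time $t:=\max\{F_i,T+D_j\}\le F_i+D_j$ until $j$ finishes, the machine is busy. It processes only jobs $k\preceq j$, and possibly one job that started before $t$.

Such an extra job started between $T$ and $T+D_j$. All jobs started in that period have $p_k\le D_k\le D_j$, so Lemma 1(c) bounds their expected total processing time by $3\Gamma D_j$. The conditional expected completion time of $j$ is therefore at most

$$F_i+4\Gamma D_j+\sum_{k\in J_i,\ k\preceq j}p_k .$$

By independence and Lemma 4, the late machines contribute at most $aW+38\Gamma\lambda\operatorname{cost}(\Pi)$. □

We also have to finish the jobs that a finite-horizon policy leaves unstarted. Such a job may be left over precisely when its reference machine is blocked for very long. The next lemma controls this correlation. For $\lambda\in(0,1]$ and $H>0$, put

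$$\Lambda:=18\Gamma K(\lambda),\qquad\varphi_H(x):=\min\{x,H\}+\Lambda\,\frac{\min\{x,H\}^2}{H}.$$

**Lemma 7.** *Consider a set of jobs with $\tau_j\le H$, and a policy $\Pi$ that starts a job only when $D_j\le H$. Extend $\Pi$ as follows: as soon as machine $i$ is idle at or after time $H$, it processes back to back all unstarted jobs that the reference schedule assigns to $i$. Then every job satisfies*

$$\mathbb E[C_j]\le(1+8\Gamma\lambda)\,\mathbb E[\varphi_H(D_j)],$$

*where $D_j$ refers to $\Pi$ and is infinite if $\Pi$ does not start $j$.*

*Proof.* The extension respects release dates, and it adds jobs of total mean at most $H$ to each machine. Fix $j$, and let $i$ be its reference machine. Put $X:=\min\{D_j,H\}$, and let $A$ be the event that $\Pi$ does not start $j$.

Let $O:=\sum_kP_k\mathbf 1\{P_k>H\}$, summed over the jobs that $\Pi$ starts on $i$. These jobs are complete by time $2H+O$. Since $X=H$ on $A$,

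$$\mathbb E[C_j]\le\mathbb E[X\mathbf 1_{\bar A}]+3H\Pr[A]+\mathbb E[O\mathbf 1_A]\le\mathbb E[X]+\frac{2\,\mathbb E[X^2]}H+\mathbb E[O\mathbf 1_A].\tag{8}$$

For $k\ne j$, let $E_k$ be the event that $\Pi$ starts $k$ on $i$, that $P_k>p_k/2$, and that $\Pi$ does not start $j$ before time $S_k+p_k/2$. On $A$, every job $k$ that contributes to $O$ satisfies $E_k$.

Once all other randomness is fixed, the run up to time $S_k+p_k/2$ is the same for all values $P_k>p_k/2$. So $E_k$ is the intersection of $\{P_k>p_k/2\}$ with an event independent of $P_k$. Lemma 1(a) and (b) yield

$$\mathbb E[O\mathbf 1_A]\le\sum_k\Pr[E_k]\,\frac{\mathbb E[P_k\mathbf 1\{P_k>H\}]}{\Pr[P_k>p_k/2]}\le4\Gamma\;\mathbb E\sum_k\mathbf 1_{E_k}\Big(\lambda p_k+\frac{K(\lambda)p_k^2}H\Big).$$

The intervals $[S_k,S_k+p_k/2]$ of the jobs satisfying $E_k$ are disjoint and lie in $[0,X]$. Hence $\sum_k\mathbf 1_{E_k}p_k\le2X$ and $\sum_k\mathbf 1_{E_k}p_k^2\le4X^2$. Substituting into (8) gives $\mathbb E[C_j]\le(1+8\Gamma\lambda)\mathbb E[X]+\Lambda\,\mathbb E[X^2]/H$, which implies the claim. □

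*Proof of Theorem 1.* Assume that $\varepsilon\le1$ is rational. Round the speeds in each family down to powers of $1+\varepsilon$. A faster machine can imitate a slower one by idling after each job, so a policy for the rounded instance can be executed on the original one at no extra cost. For the same reason, stretching all times by $1+\varepsilon$ shows that rounding increases OPT by at most that factor. From now on we work with the rounded instance.

We choose a small rational $\lambda$ and then a large integer $L$ with $2^L\ge22/\lambda$, both depending only on $K$ and $\varepsilon$. Put

$$\eta:=\frac{2^{-L}}{32(1+2\Lambda)},\qquad\mu:=\eta^{-6}.$$

*Grouping the jobs.* Draw $\xi$ uniformly from $\{0,\dots,L-1\}$, and call the numbers $2^{\xi+qL}$, $q\in\mathbb Z$, *horizons*. Let $H_j$ be the least horizon that is at least $\tau_j$. Jobs with equal $H_j$ form a *group*.

As $\xi$ varies, $H_j$ runs through $L$ consecutive powers of two, the first of which is below $2\tau_j$. Summing geometric series gives, for every $x\ge0$,

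$$\mathbb E_\xi\big[2^{-L}H_j\big]\le\frac{2\tau_j}L,\qquad\mathbb E_\xi\big[\varphi_{H_j}(x)\big]\le\Big(1+\frac{4\Lambda}L\Big)x.\tag{9}$$

*A policy for one group.* Consider a group with horizon $H$ and total weight $W$. Divide times by $H$ and weights by $W$, and apply Theorem 3 with

$$g(x):=\frac{\varphi_1(1)-\varphi_1(x)}{1+2\Lambda}.$$

Let $\Pi^*$ be any policy for the whole instance, with nominal completion times $D_j^*$. By simulation, it induces a policy for the group with the same distribution of these times. In the original units, the policy from Theorem 3 therefore satisfies

$$\sum_jw_j\,\mathbb E[\varphi_H(D_j)]\le\sum_jw_j\,\mathbb E[\varphi_H(D_j^*)]+2^{-L}HW,\tag{10}$$

with sums over the group. We extend it by Lemma 7, so that it completes the group.

*Concatenating the groups.* Process the nonempty groups in order of increasing horizon. For a group with horizon $H$, let $F_i$ be the time at which the preceding group hands over machine $i$, with $F_i=0$ for the first group. Run the group as in Lemma 6, with $a:=11\Gamma\,2^{-L}H$.

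By time $a/\lambda+H$, the machine of every job in the group is known. The group hands over machine $i$ at the first time $F_i'\ge\max\{F_i,\ a/\lambda+H\}$ at which all its jobs on $i$ are complete. These times do not depend on later groups, as Lemma 6 requires.

We check by induction that $\mathbb E[F_i']\le11\Gamma H$. This gives the hypothesis $\mathbb E[F_i]\le a$ for the next group, whose horizon is at least $2^LH$.

Let $Z$ and $Z'$ be the total processing time of the group on $i$ in the simulation and in reality. Both have expectation at most $3\Gamma H+H\le4\Gamma H$. In the extended policy, every nominal completion time on $i$ is at most $2H+Z$. Hence $F_i'\le F_i+a/\lambda+2H+Z+Z'$, and

$$\mathbb E[F_i']\le2a/\lambda+10\Gamma H\le11\Gamma H .$$

*The total cost.* Combine Lemmas 6 and 7 with (10), sum over the groups, and average over $\xi$ using (9). Taking the infimum over $\Pi^*$, the expected cost is at most

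$$(1+38\Gamma\lambda)(1+8\Gamma\lambda)\bigg(\Big(1+\frac{4\Lambda}L\Big)\mathrm{OPT}+\frac2L\sum_jw_j\tau_j\bigg)+\frac{44\Gamma}{\lambda L}\sum_jw_j\tau_j .$$

By Lemma 5, this is at most $(1+\varepsilon)\mathrm{OPT}$ for suitable $\lambda=\Theta(\varepsilon/\Gamma)$ and $L=\Theta(\Lambda/\varepsilon+\Gamma^3/\varepsilon^2)$. Together with the rounding of speeds, the guarantee is $(1+\varepsilon)^2$, and we rescale $\varepsilon$.

The algorithm computes one reference schedule and calls Theorem 3 at most once per job for each value of $\xi$. This gives the stated running time. □

## 7. Execution and limits of the scheme

To execute the policy, one follows a path in each group's tree, draws random numbers and samples, and maintains priority queues. Decisions are needed only at the steps of the trees and at a bounded number of events per job and per pair of a group and a machine. No LP is solved during execution.

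The scheme is not meant to be practical. For bounded coefficients of variation, the proof gives $\mu=2^{O((1+\Delta)^3/\varepsilon^2)}$, and the factor $f$ is far larger still.

Deterministic instances satisfy (1) with $K\equiv1$, so the deterministic lower bounds apply. Unless P = NP, the running time cannot be made polynomial in $1/\varepsilon$, because the problem is strongly NP-hard already on identical machines (Lenstra et al. [14]). By [9], some restriction on the machines is also necessary. Theorem 1 makes no claim for distributions without a common bound of the form (1).
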